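# Root-N thresholds for capture–recapture abundance estimation with nonignorably missing covariates and a recorded first measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abundance estimators that allow for missing covariates usually assume missingness at random or a parametric missingness model. We study when both assumptions can be dropped if one records the capture at which a covariate was first obtained. We assume a Binomial, Poisson or geometric regression model with bounded covariates. Given the covariates, the outcomes of measurement attempts are independent of the number of captures, and first attempts succeed with probability bounded away from zero. Failure probabilities may depend in an unknown way on the missing values. We propose a tuning-free empirical likelihood and prove minimax lower bounds.

In the Poisson and geometric models, root-$N$ inference with an unscaled chi-square limit is available if the bound on the failure probability at the $j$th capture is eventually below, by a fixed factor, the recapture probability of the least catchable individuals. If the bound is never zero and is eventually above that probability by a fixed factor, no estimator is uniformly root-$N$ consistent. Under a common bound $q$, the minimax relative error with $K$ occasions is of order $N^{-1/2}+q^K$. For Poisson rates in $[a,b]$, our estimator is asymptotically equivalent to its complete-data version when $q\le\kappa\log\log N/\log N$ with $\kappa<2ea$, and $2ea$ is the best constant valid for all $b$. Without the extra record, uniform root-$N$ estimation in the Poisson model is impossible whenever $q=N^{-o(1)}$. The Poisson threshold keeps its order when failures also depend on past capture times.

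## 1 Introduction

Individual covariates are the main means of accounting for unequal catchability when the size of a closed population is estimated by capture–recapture [1, 2]. They are not always obtained, and the reason may be the value itself. A small animal may be hard to measure, and a person may withhold a sensitive attribute. Such covariates are missing not at random.

Most available methods exclude this possibility. Xi et al. [3] treated covariates missing completely at random. Under missingness at random, Lee et al. [4] and Stoklosa et al. [5] used weighting and imputation. Liu et al. [6] developed a full empirical likelihood for the case of discrete fully observed covariates, and Dulce Rubio et al. [7] obtained doubly robust estimators for multiple lists. Nonignorable missingness has been handled through parametric submodels [8].

Our starting point is the two-step empirical likelihood of Liu, Liu, Li and Zhang [9]. It accommodates continuous covariates and continuous time. It needs missingness at random, a logistic missingness model and a rescaled likelihood ratio. Its authors point out the risk of misspecifying that model, and the curse of dimensionality that may arise if it is replaced by a kernel estimate.

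Missingness at random is motivated in [9] by the fact that every capture offers a new chance of measurement. In this article, we use the same fact to remove the assumption. Let $J$ be the number of attempts needed to measure an individual and $D$ its number of captures. The covariate is observed exactly when $J\le D$, and in that case $J$ can be written down. If $J$ and $D$ are independent given the covariates, the probability of being a complete case, given $J$ and the covariates, is determined by the capture model alone. This leads to an empirical likelihood that contains no missingness model.

The difficulty is that individuals who need many attempts are rarely caught often enough. Their weights can have infinite variance, and it is not obvious whether the incomplete cases could make up for this. Our main results locate the boundary of root-$N$ estimation over all estimators, for bounded covariates and a correctly specified capture model. The proposed estimator adapts to the unknown failure probabilities. In the Poisson model, a failure probability as large as a small multiple of $\log\log N/\log N$ costs nothing to first order, however it is distributed over covariate values. The same accuracy is unattainable from the data considered in [9], which omit $J$.

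Several ingredients have antecedents. The relation between $J$ and $D$ is a random truncation, and our weights are those used to estimate a truncation probability [10, 11]. Repeated attempts have been used against nonignorable nonresponse through models for callbacks [12]. Nichols et al. [13] modelled the determination of sex at each encounter in survival studies, and noted the bias caused by backdating it. Our likelihood follows the complete-data construction of [14, 15]. Minimax analysis under unmodelled nonignorable missingness was developed for means and linear regression by Ma et al. [16]. Our lower bounds use moment matching [17, 18] and a Blaschke product from the theory of optimal recovery [19]; see [20] for a related statistical use of complex analysis. To our knowledge, the thresholds and rates below are new.

Section 2 presents the model, the likelihood and its asymptotic properties. Section 3 gives the thresholds and an extension to time-dependent missingness. Section 4 discusses the limitations. All proofs are collected in the supplementary information that follows it.

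## 2 Semiparametric empirical likelihood inference

### 2.1 Model and data

The population consists of $N$ independent and identically distributed individuals. Each has a covariate $Z=(1,X^{\mathrm T},Y^{\mathrm T})^{\mathrm T}$ of fixed dimension. The part $X$ is seen at any capture, whereas $Y$ may be missing. Given $Z=z$, the number of captures $D$ has mass function

$$
f(k;\theta)=\frac{c_k\theta^k}{A(\theta)},\qquad A(\theta)=\sum_{k\ge0}c_k\theta^k,\qquad \theta=\theta(z;\beta). \tag{1}
$$

We consider three cases.

| Model | $c_k$ | $\theta(z;\beta)$ |
|---|---|---|
| Binomial, $K\ge2$ occasions | $\binom Kk$ | $\exp(\beta^{\mathrm T}z)$ |
| Poisson | $1/k!$ | $\exp(\beta^{\mathrm T}z)$ |
| Geometric | $1$ | $1/\{1+\exp(-\beta^{\mathrm T}z)\}$ |

The first two are the models of [9]. The third allows overdispersion.

An attempt to measure $Y$ is made at each capture until one succeeds. Let $J\in\{1,2,\dots,\infty\}$ be the number of attempts that the individual would need, and let $R=I(J\le D)$. We assume that

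$$
P(D=k\mid Z,J)=f\{k;\theta(Z;\beta)\}. \tag{2}
$$

Thus the attempts neither anticipate nor alter the captures. Under (2), $P(R=1\mid Z,D=k)=P(J\le k\mid Z)$. This can be any function of $(x,y,k)$ with values in $[0,1]$ that is nondecreasing in $k$. The logistic model of [9] with a nonnegative coefficient of $k$ is one example.

For the $n$ captured individuals we observe $(D,X,R)$. For the $m$ complete cases we also observe $(Y,J)$. Their records are denoted by $(d_i,z_i,j_i)$, $i=1,\dots,m$.

Let $N_0$ and $\beta_0$ be the true values. Fix $0<a<b$, with $b<1$ in the geometric model. Fix also $\bar q<1$ and a constant $B$ that is large enough in terms of $a$, $b$ and the dimension. For a sequence $\mathbf q=(q_1,q_2,\dots)$ in $[0,1]$ with $q_1\le\bar q$, let $\mathcal P(\mathbf q)$ be the class of laws that satisfy (2) and

$$
\|Z\|\le B,\qquad \lambda_{\min}\{E(ZZ^{\mathrm T})\}\ge 1/B,\qquad a\le\theta(Z;\beta_0)\le b, \tag{3}
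$$

$$
P(J>j\mid Z)\le q_j\,P(J\ge j\mid Z),\qquad j\ge1. \tag{4}
$$

Condition (4) says that the $j$th attempt fails with probability at most $q_j$. No smoothness is assumed. The law may vary with $N_0$ in all asymptotic statements, so these statements are uniform over the classes concerned.

### 2.2 Semiparametric empirical likelihood

Put $\phi(j;\theta)=\sum_{k\ge j}f(k;\theta)$. By (2),

$$
P(R=1\mid Z,J)=\phi\{J;\theta(Z;\beta)\}.
$$

Write $\theta_i=\theta(z_i;\beta)$ and $\phi_i(\beta)=\phi(j_i;\theta_i)$. We treat $J$ as an additional covariate and place mass $p_i$ at $(z_i,j_i)$. The empirical log-likelihood of the complete cases is

$$
\log\binom Nm+(N-m)\log(1-\alpha)+\sum_{i=1}^m\log f(d_i;\theta_i)+\sum_{i=1}^m\log p_i,
\qquad \alpha=\sum_{i=1}^mp_i\phi_i(\beta).
$$

Let $\ell(N,\beta)$ be its maximum over probability vectors $(p_1,\dots,p_m)$, for real $N\ge m$. Define

$$
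(\widehat N,\widehat\beta)=\arg\max\ell(N,\beta),\qquad
\mathrm{LR}(N)=2\Big\{\ell(\widehat N,\widehat\beta)-\sup_\beta\ell(N,\beta)\Big\}.
$$

Neither quantity involves $a$, $b$, $\mathbf q$ or a tuning parameter.

Let $\widehat N_{\rm full}$ be the estimator obtained from the same population and captures when $J\equiv1$, so that nothing is missing. In the Binomial and Poisson models this is the complete-data estimator of [14, 15].

### 2.3 Asymptotic properties

Abbreviate $\phi=\phi\{J;\theta(Z;\beta_0)\}$. Throughout this subsection $L$ is a positive integer, with $L\le K$ in the Binomial model. Define

$$
V_L=E\{I(J\le L)/\phi\},\qquad r_L=P(J>L)+(V_L/N_0)^{1/2}.
$$

**Theorem 1.** *Under (1)–(4), as $N_0\to\infty$, the maximizer exists with probability tending to one, and*

$$
\widehat\beta-\beta_0=O_p(N_0^{-1/2}),\qquad \widehat N/N_0-1=O_p\big(\inf_L r_L\big).
$$

In particular, in the Poisson and geometric models, $\widehat N$ is ratio consistent under every fixed law satisfying (1)–(4) with $J$ finite.

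To describe the limiting distribution, let $S=R\,\nabla_\beta\log\{f(D;\theta)/\phi(J;\theta)\}$, evaluated at $\beta_0$, and let $\Omega=E(SS^{\mathrm T})$. Put

$$
\tau^2=E\{I(J\le L)(\phi^{-1}-1)\},\qquad g=E\{I(J\le L)\nabla_\beta\log\phi\},\qquad \sigma^2=\tau^2+g^{\mathrm T}\Omega^{-1}g.
$$

**Theorem 2.** *Assume (1)–(4). Suppose that, for some sequence $L=L(N_0)$,*

$$
N_0^{1/2}P(J>L)\to0\quad\text{and}\quad I(J\le L)/\phi\ \text{ is uniformly integrable}. \tag{5}
$$

*Then the following hold as $N_0\to\infty$.*

*(a) $(\widehat N-N_0)/(\sigma N_0^{1/2})$ converges in distribution to the standard normal law.*

*(b) $\mathrm{LR}(N_0)$ converges in distribution to $\chi^2_1$.*

*(c) If also $E\{I(2\le J\le L)/\phi\}\to0$, then $\widehat N-\widehat N_{\rm full}=o_p(N_0^{1/2})$.*

The sequence $L$ is used only in the analysis. For example, (5) holds under any protocol that guarantees measurement by the second capture, even if a fixed fraction of first attempts fail nonignorably. When (5) is in doubt, a conservative interval remains available.

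**Corollary 1.** *Assume (1)–(4). Fix $\mathbf q$, $L$ and $\epsilon\in(q_1\cdots q_L,1)$. Discard the complete cases with $j_i>L$. Let $[\underline N,\overline N]$ be the convex hull of the $\chi_1^2$-calibrated confidence set computed from the remaining ones. Then $[\underline N,\overline N/(1-\epsilon)]$ covers $N_0$ with limiting probability at least the nominal level.*

## 3 Thresholds for root-N estimation

We measure difficulty by a minimax quantile. Let $\mathcal E_\nu$ be the infimum of those $r$ for which some estimator $N^*$ satisfies

$$
P(|N^*/N_0-1|>r)\le1/4\quad\text{for all }N_0\in[\nu/2,2\nu]\text{ and all laws in }\mathcal P(\mathbf q).
$$

The estimator may use all the data, including the incomplete cases, and may depend on $\nu,a,b$ and $\mathbf q$. Let $\mathcal E_\nu^-$ be the same quantity when the $j_i$ are not recorded. Limits are taken as $\nu\to\infty$. All our lower bounds hold even if $\beta_0$ is known.

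### 3.1 Failure probabilities and recapture probabilities

Let $\rho_j=\phi(j+1;a)/\phi(j;a)$. This is the probability that a least catchable individual, having been captured $j$ times, is captured again. It equals $a$ in the geometric model and is asymptotic to $a/(j+1)$ in the Poisson model.

**Theorem 3.** *In (a) and (b), consider the Poisson or geometric model with $\mathbf q$ fixed.*

*(a) Suppose that $\limsup_j q_j/\rho_j<1$ or that some $q_j$ is zero. Then $\mathcal E_\nu\asymp\nu^{-1/2}$, and conclusions (a) and (b) of Theorem 2 hold uniformly over $\mathcal P(\mathbf q)$.*

*(b) Suppose that $\liminf_j q_j/\rho_j>1$ and that all $q_j$ are positive. Then $\nu^{1/2}\mathcal E_\nu\to\infty$.*

*(c) In the Binomial model with $K$ fixed, $\mathcal E_\nu\asymp\nu^{-1/2}+q_1\cdots q_K$ uniformly in $\mathbf q$, and $\widehat N$ attains this rate.*

The boundary in (a) and (b) does not depend on $b$. However narrow the range of capture rates, the counts of the incomplete cases cannot move it. In the geometric model with a common bound $q_j=q$, the threshold is $q=a$.

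### 3.2 A common bound in continuous time

In the Poisson model $\rho_j\to0$, so no fixed positive common bound permits uniform root-$N$ estimation. The next theorem shows that the bound need only decrease very slowly. Write

$$
h_\nu=\log\nu/\log\log\nu .
$$

**Theorem 4.** *Consider the Poisson model with $q_j=q$ for all $j$.*

*(a) Let $q=\kappa/h_\nu$ for a constant $\kappa>0$.*

- *If $\kappa<2ea$, all three conclusions of Theorem 2 hold uniformly over $\mathcal P(\mathbf q)$ and $N_0\in[\nu/2,2\nu]$.*
- *If $\kappa>2ea$, there is $b_0(a,\kappa)$ such that $\nu^{1/2}\mathcal E_\nu\to\infty$ whenever $b\ge b_0$.*
- *For every $b>a$, there is $\kappa_0(a,b)$ such that $\nu^{1/2}\mathcal E_\nu\to\infty$ whenever $\kappa\ge\kappa_0$.*

*(b) If $q=(\log\nu)^{-\gamma}$ with $\gamma>0$, then*

$$
\mathcal E_\nu=\nu^{-\min\{\gamma/(1+\gamma),\,1/2\}+o(1)}.
$$

*If $q\in(0,1)$ is fixed, then $\log(1/\mathcal E_\nu)\asymp h_\nu$. In both cases the upper bound is attained by $\widehat N$.*

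*(c) If $q=\nu^{-o(1)}$, then $\nu^{1/2}\mathcal E_\nu^-\to\infty$. If $q=(\log\nu)^{-\gamma}$ with $\gamma>0$, then $\mathcal E_\nu^-\ge\nu^{-\gamma/(1+2\gamma)+o(1)}$.*

Take $q=1/\log\nu$ as an example. With the $j_i$, the estimator $\widehat N$ behaves to first order as though nothing were missing. Without them, no estimator has worst-case relative error below $\nu^{-1/3+o(1)}$.

### 3.3 An extension to time-dependent missingness

Assumption (2) can fail if measurement is easier at some times than at others, since frequently captured individuals tend to be caught early. We now allow such dependence.

Given $Z$, let the capture times $T_1<T_2<\cdots$ form a Poisson process on $[0,1]$ with constant rate $\theta=\exp(\beta^{\mathrm T}Z)$, and retain (3). Conditionally on $Z$, the whole process and the failure of all earlier attempts, suppose that

$$
\text{attempt }j\text{ fails with probability }\ \pi_j(Z,T_1,\dots,T_j)\le q\le\bar q, \tag{6}
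$$

where the $\pi_j$ are unknown measurable functions. Let $J$ index the first success, with $J=\infty$ if there is none. Capture times are observed. Let $u_i$ be the time remaining when the $i$th complete case is measured.

Let $\check\beta$ maximize $\sum_{i\le m}\{(d_i-j_i)\beta^{\mathrm T}z_i-u_i\exp(\beta^{\mathrm T}z_i)\}$, and put $\check\theta_i=\exp(\check\beta^{\mathrm T}z_i)$. For a smooth function $H$ on $[0,1]$ with $H(1)=1$ and $H^{(k)}(0)=0$ for $0\le k<L$, define

$$
\check N_H=\sum_{i\le m:\ j_i\le L}\exp\{\check\theta_i(1-u_i)\}\,\check\theta_i^{-j_i}H^{(j_i)}(u_i).
$$

We use two choices,

$$
H_1(u)=u^L,\qquad H_2(u)=\int_0^uG(v)\,dv\Big/\int_0^1G(v)\,dv,
$$

where $G$ is the Gamma distribution function with shape $L$ and rate $2L$.

**Theorem 5.** *Consider the class of laws defined by (3) and (6), with $N_0\in[\nu/2,2\nu]$.*

*(a) If $q\le a/(11h_\nu)$ and $L=\lceil h_\nu\rceil$, then $\check N_{H_2}/N_0-1=O_p(\nu^{-1/2})$ uniformly.*

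*(b) The impossibility statements of Theorem 4(a) and the minimax rates of Theorem 4(b) hold for this class. The rates are attained by $\check N_{H_2}$ when $\gamma\ge1$. They are attained by $\check N_{H_1}$ with $L=\lceil h_\nu/(1+\gamma)\rceil$ when $\gamma<1$, and with $L=\lceil h_\nu/2\rceil$ when $q$ is fixed.*

The root-$N$ threshold therefore remains of order $\log\log N/\log N$ when the mechanism may use the missing value and the individual's entire past.

## 4 Conclusion and discussion

Recording when a covariate was first obtained allows the capture model to do the work of a missingness model. Below the thresholds of Theorems 3(a) and 4(a), this gives chi-square inference with continuous covariates and nonignorable missingness, without smoothing. In the cases covered by the lower bounds, uniform root-$N$ inference must rest on further assumptions, such as those of [9].

The results have several limits. The capture model must be correct, and measurement must not change later capture behaviour. The lower bounds let $Y$ take many values, so they do not settle the case of a covariate known to be binary. When a nonvanishing fraction of the covariates is missing, we do not claim that $\widehat N$ has the smallest asymptotic variance, because it ignores the incomplete cases. We have not found the exact threshold constant for a given finite $b$, or under (6). Finally, the theory is asymptotic, and finite-sample performance has not been examined here.

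## Supplementary information

The letter $C$ denotes positive constants that may change from line to line and do not depend on $N_0$ or $\nu$. Sums over capital-letter variables run over the whole population. "With high probability" means with probability tending to one.

### S1 Preliminary lemmas

For $c_j>0$, put $A_j(\theta)=\sum_{l\ge0}(c_{j+l}/c_j)\theta^l$. All three models have $c_0=1$ and $c_{j+l}\le c_jc_l$. Hence $1\le A_j\le A$, and each derivative of $A_j$ is bounded by the corresponding derivative of $A$. Moreover,

$$
\phi(j;\theta)=\frac{c_j\theta^jA_j(\theta)}{A(\theta)},\qquad
\log\frac{f(d;\theta)}{\phi(j;\theta)}=\log\frac{c_d}{c_j}+(d-j)\log\theta-\log A_j(\theta). \tag{7}
$$

It follows that

$$
c_j\theta^j/A(\theta)\le\phi(j;\theta)\le c_j\theta^j. \tag{8}
$$

In a fixed neighbourhood of $\beta_0$, (7) shows that the first two $\beta$-derivatives of $\log\phi(j;\theta)$ are bounded by $Cj$. For $d\ge j$, the first three derivatives of $\log(f/\phi)$ are bounded by $Cd$.

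The count $D$ has a uniformly bounded exponential moment, so $\max_{i\le m}j_i\le\max_iD_i=O_p(\log N_0)$. With $\mathcal B=\{\beta:\|\beta-\beta_0\|\le N_0^{-1/3}\}$, we obtain

$$
\sup_{\beta\in\mathcal B}\max_{i\le m}|\phi_i(\beta)/\phi_i(\beta_0)-1|=o_p(1). \tag{9}
$$

Define $v_i=v_i(\beta)=1/\phi_i(\beta)-1$ and

$$
\ell_c(\beta)=\sum_{i\le m}\log\frac{f(d_i;\theta_i)}{\phi_i(\beta)},\qquad
N_*(\beta)=m+\sum_{i\le m}v_i,\qquad Q(\beta)=\sum_{i\le m}(v_i+v_i^2),
$$

$$
\Psi(N,\beta)=\sup_{-1<\xi<1/\max_i v_i}\Big\{(N-m)\log(1+\xi)+\sum_{i\le m}\log(1-\xi v_i)\Big\}.
$$

Finally, let $\omega(x)=\log\Gamma(x+1)-x\log x+x$ and $s(N)=\omega(N)-\omega(N-m)$.

**Lemma 1.** *Up to an additive term free of $(N,\beta)$,*

$$
\ell(N,\beta)=s(N)+\ell_c(\beta)-\Psi(N,\beta).
$$

*The function $s$ is strictly decreasing, with*

$$
0\le s(N)\le\min\Big\{1+\log m,\ \frac{m}{2(N-m)}\Big\},\qquad |s'(N)|\le\frac1{2(N-m)}.
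$$

*The function $\Psi$ is nonnegative, convex in $N$, and zero at $N=N_*(\beta)$. For $N\le N_*(\beta)$,*

$$
\Psi(N,\beta)\ge\{N_*(\beta)-N\}^2/\{2Q(\beta)\}. \tag{10}
$$

*Proof.* Let $N>m$, and write $1-\alpha=\sum p_i(1-\phi_i)$. The maximization over $(p_i)$ is strictly concave. Its Lagrange equations give

$$
p_i=\frac1{N\phi_i(1-\xi v_i)},\qquad 1+\xi=\frac{N-m}{N(1-\alpha)}.
$$

Substitution into the expression for $1-\alpha$ yields $(N-m)/(1+\xi)=\sum v_i/(1-\xi v_i)$. This is the stationarity equation of the concave problem defining $\Psi$. Substitution into the likelihood gives the stated formula. For $N=m$, the formula follows directly from $p_i=1/m$.

The standard digamma bounds give $0<\omega'(x)<1/(2x)$. Also $\omega''(x)=\sum_{k\ge1}(x+k)^{-2}-1/x<0$, and $s(m)=\omega(m)\le1+\log m$. These facts give the claims about $s$.

The function $\Psi$ is a supremum of affine functions of $N$. The choice $\xi=0$ gives the value zero, and is optimal when $N=N_*(\beta)$. For (10), take $\xi=e^{-x}-1$ with $x\ge0$. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $x-x^2/2\le1-e^{-x}\le x$,

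$$
\Psi(N,\beta)\ge x\{N_*(\beta)-N\}-x^2Q(\beta)/2.
$$

Maximizing over $x$ finishes the proof. ∎

**Lemma 2.** *The eigenvalues of $\Omega$ lie in $[1/C,C]$. With high probability, $\ell_c$ has a unique maximizer $\widetilde\beta$, and*

$$
\ell_c(\widetilde\beta)-\ell_c(\beta)\ge C^{-1}N_0\min(\|\beta-\widetilde\beta\|^2,1)\quad\text{for all }\beta. \tag{11}
$$

*Furthermore, $\widetilde\beta-\beta_0=N_0^{-1}\Omega^{-1}\sum S_i+o_p(N_0^{-1/2})$, and $-N_0^{-1}\nabla^2\ell_c=\Omega+o_p(1)$ uniformly on $\mathcal B$.*

*Proof.* By (2), $f/\phi$ is the conditional mass function of $D$ given $(Z,J,R=1)$. Therefore $E(S\mid Z,J,R)=0$, and $\Omega=-N_0^{-1}E\{\nabla^2\ell_c(\beta_0)\}$.

Each summand of $\ell_c$ is concave in $\beta^{\mathrm T}z$. In the Binomial and Poisson models, this follows from (7) because $x\mapsto\log A_j(e^x)$ is convex. In the geometric model, the summand is $(d-j)\log\theta+\log(1-\theta)$, and both terms are concave.

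When $j=1$, the second derivative is at most $-1/C$ near $\beta_0$; this uses $K\ge2$ in the Binomial case. Since $P(J=1,D\ge1\mid Z)\ge(1-\bar q)\phi(1;a)$, condition (3) bounds $\Omega$ from below. The derivative bounds after (8) bound it from above.

Chebyshev's inequality gives $\nabla\ell_c(\beta_0)=O_p(N_0^{1/2})$ and $-N_0^{-1}\nabla^2\ell_c(\beta_0)=\Omega+o_p(1)$. Near $\beta_0$, the third derivatives are at most $C\sum D_i$, which is at most $CN_0$ with high probability. This proves the Hessian statement, and shows that $-N_0^{-1}\ell_c$ is uniformly strongly convex on a fixed ball about $\beta_0$. The remaining claims follow from global concavity and a Taylor expansion of the score. ∎

Put $\widetilde N=N_*(\widetilde\beta)$.

**Lemma 3.** *Fix $M\ge0$. With high probability, the set $\{\ell\ge\ell(\widetilde N,\widetilde\beta)-M\}$ is compact, and each of its points satisfies*

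$$
N-m\ge N_0/C,\qquad \ell_c(\widetilde\beta)-\ell_c(\beta)+\Psi(N,\beta)\le M+C.
$$

*Proof.* By Lemma 1, on this set

$$
\ell_c(\widetilde\beta)-\ell_c(\beta)+\Psi(N,\beta)\le M+s(N)\le M+1+\log N_0.
$$

Hence $\beta\in\mathcal B$, by (11). On $\mathcal B$ we have $v_i\ge f(0;\theta_i)\ge1/C$. Also $m\ge N_0/C$ with high probability. Taking $\xi=-1/2$ gives

$$
\Psi(N,\beta)\ge N_0/C-(N-m)\log2.
$$

Thus $N-m\ge N_0/C$, and so $s(N)\le C$. Compactness follows from continuity, since $\Psi\to\infty$ as $N\to\infty$, uniformly on $\mathcal B$. ∎

### S2 Proof of Theorem 1

Lemmas 2 and 3 give existence, $\widehat\beta-\beta_0=O_p(N_0^{-1/2})$, and $\Psi(\widehat N,\widehat\beta)=O_p(1)$.

Choose $L$ so that $r_L$ is at most twice the infimum. Let $W=R/\phi$, with $W=0$ when $R=0$. Then $E(W\mid Z,J)\le1$ always. On $\{J\le L\}$, we have $E(W\mid Z,J)=1$ and $E(W^2\mid Z,J)=1/\phi$.

Split each sum according to whether $J_i\le L$. Use second moments for the terms with $J_i\le L$ and first absolute moments for the others. This gives

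$$
N_*(\beta_0)-N_0=\sum(W_i-1)=O_p(N_0r_L),
$$

$$
\Big(\sum W_i^2\Big)^{1/2}\le\Big\{\sum I(J_i\le L)W_i^2\Big\}^{1/2}+\sum I(J_i>L)W_i=O_p(N_0r_L).
$$

By (9) and the Cauchy–Schwarz inequality, with high probability

$$
\sup_{\mathcal B}\|\nabla N_*\|\le C\sum D_iW_i=O_p(N_0^{3/2}r_L).
$$

Therefore both $N_*(\widehat\beta)-N_0$ and $Q(\widehat\beta)^{1/2}$ are $O_p(N_0r_L)$.

Because $s$ is strictly decreasing and $\Psi$ vanishes at $N_*$, we have $\widehat N\le N_*(\widehat\beta)$. Inequality (10) then gives $N_*(\widehat\beta)-\widehat N=O_p(N_0r_L)$. ∎

### S3 Proofs of Theorem 2 and Corollary 1

By (5), $\sum I(J_i>L)(W_i+1)=o_p(N_0^{1/2})$. The variables $I(J\le L)W^2$ are uniformly integrable, because

$$
E\{I(J\le L)W^2I(W>x)\}=E\{I(J\le L)\phi^{-1}I(\phi^{-1}>x)\}.
$$

By Hölder's inequality, $I(J\le L)DW$ has a bounded moment of order $3/2$. Now apply the weak law for uniformly integrable arrays, together with (9) and $\max_iD_i=O_p(\log N_0)$. Uniformly on $\mathcal B$,

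$$
\max_iv_i=o_p(N_0^{1/2}),\qquad Q/N_0=\tau^2+o_p(1),\qquad \nabla N_*/N_0=-g+o_p(1). \tag{12}
$$

Here $g$ and $\tau^2$ are bounded, and the event $\{J=1\}$ keeps $\tau^2$ away from zero.

Lemma 2 and (12) yield

$$
\widetilde N-N_0=\sum\psi_i+o_p(N_0^{1/2}),\qquad \psi=I(J\le L)(W-1)-g^{\mathrm T}\Omega^{-1}S. \tag{13}
$$

Both terms of $\psi$ have mean zero. They are uncorrelated because $E(S\mid Z,J,R)=0$. Thus $E\psi^2=\sigma^2$, and $\psi^2$ is uniformly integrable. By Lindeberg's theorem, $(\widetilde N-N_0)/(\sigma N_0^{1/2})$ is asymptotically standard normal.

Next fix $M$, and let $\beta\in\mathcal B$ and $|N-N_*(\beta)|\le MN_0^{1/2}$. By (12), uniformly for bounded $N_0^{1/2}\xi$, the concave function defining $\Psi$ equals

$$
\xi\{N-N_*(\beta)\}-\xi^2N_0\tau^2/2+o_p(1).
$$

Hence, uniformly in these $(N,\beta)$,

$$
\Psi(N,\beta)=\{N-N_*(\beta)\}^2/(2N_0\tau^2)+o_p(1).
$$

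Since $M$ is arbitrary and $\Psi$ is convex in $N$, the bound $\Psi=O_p(1)$ forces $N-N_*(\beta)=O_p(N_0^{1/2})$.

It follows that $t=\beta-\widetilde\beta=O_p(N_0^{-1/2})$ and $N-\widetilde N=O_p(N_0^{1/2})$ on each level set of Lemma 3. On neighbourhoods of this size, $s(N)-s(\widetilde N)=o_p(1)$, and so

$$
2\{\ell(\widetilde N,\widetilde\beta)-\ell(N,\beta)\}
=N_0t^{\mathrm T}\Omega t+\frac{(N-\widetilde N+N_0g^{\mathrm T}t)^2}{N_0\tau^2}+o_p(1). \tag{14}
$$

The expansion applies at $(N_0,\beta_0)$. The maximizer under $N=N_0$ therefore lies in a level set with $M=O_p(1)$, and (14) applies there too. The minimum over $t$ of the quadratic form is $(N-\widetilde N)^2/(N_0\sigma^2)$. Consequently

$$
\widehat N=\widetilde N+o_p(N_0^{1/2}),\qquad
\mathrm{LR}(N_0)=(\widetilde N-N_0)^2/(N_0\sigma^2)+o_p(1).
$$

This proves (a) and (b).

For (c), mark the quantities for $J\equiv1$ by a superscript $\circ$. The assumptions imply $P(J\ge2)\to0$. On $\{J=1\}$, we have $W=W^\circ$ and $S=S^\circ$. The scores have bounded fourth moments, so $E\|S-S^\circ\|^2\to0$ and $\Omega-\Omega^\circ\to0$.

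By (8), $j\phi(j;\theta)\le C$. Hence

$$
E\{I(2\le J\le L)(J+W^2)\}\le CE\{I(2\le J\le L)/\phi\}\to0.
$$

This gives $g-g^\circ\to0$ and $E(\psi-\psi^\circ)^2\to0$. Since $\psi-\psi^\circ$ has mean zero, (13) proves (c). ∎

For Corollary 1, condition on $N_L=\sum I(J_i\le L)$. These $N_L$ individuals are a sample from the law given $J\le L$. That law satisfies (2), satisfies (3) with $B/(1-\bar q)$ in place of $B$, and has first-attempt failure probability at most $\bar q$. It satisfies (5) because $L$ is fixed. By Theorem 2, $[\underline N,\overline N]$ covers $N_L$ with at least the nominal limiting probability. Finally, $(1-\epsilon)N_0\le N_L\le N_0$ with high probability. ∎

### S4 A general lower bound

We perturb the covariate distribution of the individuals who need exactly $L$ attempts. The perturbation changes the number never captured, but leaves the counts of the incomplete cases almost unchanged.

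**Lemma 4.** *Let $a<a'\le(a+b)/2$ and $C_0=4ea'/(a'-a)$. For an integer $M\ge1$, put $\vartheta_i=a+(a'-a)i/M$, $i=1,\dots,M$. For each $r\in(a',\infty]$, there are real weights $w_i$ with $M\max_i|w_i|\le C_0^M$ whose moments $\mu_k=\sum_iw_i\vartheta_i^k$ satisfy*

$$
\begin{aligned}
|\mu_k-I(k=0)|&\le(a'/r)^Mr^k\quad(k\ge0) &&\text{if } r<\infty,\\
\mu_k&=I(k=0)\quad(0\le k<M) &&\text{if } r=\infty.
\end{aligned}
$$

*Proof.* For finite $r$, define

$$
\Pi(\zeta)=\prod_{i=1}^M\frac{r(\zeta-\vartheta_i)}{r^2-\vartheta_i\zeta},\qquad
w_i=-\frac{\Pi(0)}{\vartheta_i\Pi'(\vartheta_i)}.
$$

Then $|\Pi|=1$ on $|\zeta|=r$, and $|\Pi(0)|\le(a'/r)^M$. By the residue theorem,

$$
\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{\Pi(0)\zeta^{k-1}}{\Pi(\zeta)}\,d\zeta=I(k=0)-\mu_k,
$$

which gives the moment bound. Since $|\Pi'(\vartheta_i)|\ge r^{-M}\prod_{l\ne i}|\vartheta_i-\vartheta_l|$,

$$
|w_i|\le\prod_{l\ne i}\frac{\vartheta_l}{|\vartheta_i-\vartheta_l|}
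\le\frac{\{a'M/(a'-a)\}^{M-1}}{(i-1)!\,(M-i)!}
\le\Big(\frac{2ea'}{a'-a}\Big)^M.
$$

The last step uses $\binom{M-1}{i-1}\le2^M$ and $M^M/M!\le e^M$. The weight bound follows from $M\le2^M$.

For $r=\infty$, take the Lagrange weights $w_i=\prod_{l\ne i}\vartheta_l/(\vartheta_l-\vartheta_i)$. They obey the same bound, and they reproduce the value at zero of every polynomial of degree below $M$. ∎

**Lemma 5.** *Let $L\ge2$, $0<\eta\le1/2$, and $0<q_j'\le q_j/(1+\eta)$ for $j<L$. Put $\epsilon_k=q_1'\cdots q_k'$, with $\epsilon_0=1$. Take weights from Lemma 4 with $\mu_0\ge1/2$, and define*

$$
\Xi_1=\frac{C_0^{2M}c_L(a')^L}{\epsilon_{L-1}},\qquad
\Xi_2=\sum_{k=1}^{L-1}\frac{c_k\mu_k^2}{\epsilon_kb^k}.
$$

*There is a constant $C$, depending only on $A(b)$, such that for $\nu\ge C$,*

$$
\mathcal E_\nu\ge C^{-1}\nu^{-1/2},\qquad
\mathcal E_\nu\ge C^{-1}\min\big[\eta\epsilon_{L-1}C_0^{-M},\ \{\nu(\Xi_1+\Xi_2)\}^{-1/2}\big]. \tag{15}
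$$

*The first inequality holds for every $\mathbf q$. The second also holds for $\mathcal E_\nu^-$ with $\epsilon_{L-1}\Xi_1$ in place of $\Xi_1$. Randomized estimators are allowed.*

*Proof.* **Step 1: two populations.** Let $\beta_0$ select the first coordinate of $Y$, so that this coordinate and $\theta$ determine each other. All other nonconstant coordinates of $Z$ are random signs, independent of each other and of everything else.

Under $P_0$, let $\theta=b$ with probability $1/2$, and $\theta=\vartheta_i$ with probability $1/(2M)$ for each $i$. Let $J$ be independent of $Z$, with $J\le L$ and $P_0(J>k)=\epsilon_k$ for $k<L$. Generate $D$ by (2).

Let $\delta$ be the minimum in (15) divided by $4A(b)$. Form a measure $P_1$ by adding mass $\delta w_iA(\vartheta_i)$ to the cell $\{\theta=\vartheta_i,J=L\}$, leaving the conditional law within the cell unchanged. The relative change in that cell is

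$$
x_i=2M\delta w_iA(\vartheta_i)/\epsilon_{L-1},\qquad |x_i|\le\eta.
$$

Thus $P_1$ is a positive measure with total mass in $[3/4,5/4]$.

Under $P_0$, half the mass has $\theta=b$ and half has $\theta\le(a+b)/2$. The normalized $P_1$ has density at least $1/3$ with respect to $P_0$. Both laws therefore satisfy (3) when $B$ is large enough in terms of $a$, $b$ and the dimension.

Under $P_1$, at $\theta=\vartheta_i$, attempt $j<L$ fails with probability

$$
\frac{\epsilon_j+x_i\epsilon_{L-1}}{\epsilon_{j-1}+x_i\epsilon_{L-1}}.
$$

This is at most $(1+\eta)q_j'$ if $x_i\ge0$, and at most $q_j'$ if $x_i<0$. Attempt $L$ never fails. Both laws therefore satisfy (4).

Under hypothesis $l\in\{0,1\}$, generate the population as a Poisson process with intensity $\nu P_l$. Given its size $N_0$, it is a sample from the normalized $P_l$. Also $N_0\in[\nu/2,2\nu]$ with probability $1-O(1/\nu)$. The observed records form a Poisson process, with intensity $\nu G_l$, say. The number unseen, $N_0-n$, is Poisson and independent of the data.

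**Step 2: the first inequality.** Under $P_0$, the mean of $N_0-n$ is at least $\nu/A(b)$. Each of its point probabilities is therefore at most $\{A(b)/\nu\}^{1/2}$. For any estimator and any $\varrho>0$,

$$
P(|N^*-N_0|\le2\nu\varrho)\le(4\nu\varrho+1)\{A(b)/\nu\}^{1/2}.
$$

If $\varrho>\mathcal E_\nu$, some estimator makes the left side at least $3/4-O(1/\nu)$. This proves the first inequality. The argument also works with $J\equiv1$, so it covers every $\mathbf q$.

**Step 3: the distance between the hypotheses.** Let $\Delta=\int(dG_1/dG_0-1)^2\,dG_0$. Only those complete cases with $J=L$ are affected. By (8), they contribute

$$
\sum_i\frac{\epsilon_{L-1}}{2M}\phi(L;\vartheta_i)x_i^2\le2A(b)^2\delta^2\Xi_1. \tag{16}
$$

Incomplete cases have $1\le D<L$, and their $X$ is uninformative. The event $\{D=k,R=0\}$ has $G_0$-mass at least $\epsilon_kc_kb^k/\{2A(b)\}$. Its mass changes by

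$$
\sum_i\delta w_iA(\vartheta_i)f(k;\vartheta_i)=\delta c_k\mu_k.
$$

These cases contribute at most $2A(b)\delta^2\Xi_2$. Altogether, $\nu\Delta\le1/8$.

If $J$ is unrecorded, the affected complete-case cells are $\{\theta=\vartheta_i,D=k\}$ for $k\ge L$. Such a cell has mass $f(k;\vartheta_i)/(2M)$ and relative change $\epsilon_{L-1}x_i$. This multiplies (16) by $\epsilon_{L-1}$, which accounts for the statement about $\mathcal E_\nu^-$.

The chi-square divergence between the two observed Poisson processes is $e^{\nu\Delta}-1\le1/4$. Their total variation distance is therefore at most $1/4$.

**Step 4: reduction to testing.** If $\nu\delta^2<2560$, the second inequality follows from the first. Otherwise, suppose that $\mathcal E_\nu<\delta/20$.

The two means of $N_0-n$ differ by $\nu\delta\mu_0\ge\nu\delta/2$. Both variances are at most $2\nu$. By Chebyshev's inequality, $N_0-n$ lies within $\nu\delta/8$ of its mean with probability at least $0.95$.

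Some estimator has $|N^*-N_0|\le\nu\delta/10$ with probability at least $3/4-O(1/\nu)$ under each hypothesis. Choose the hypothesis whose mean is nearer to $N^*-n$. Since $1/8+1/10<1/4$, the two error probabilities sum to at most $0.6+O(1/\nu)$. By Step 3, they sum to at least $3/4$. This is a contradiction for large $\nu$. ∎

### S5 Proof of Theorem 3

Conditions (4) and (8) give

$$
P(J>L)\le q_1\cdots q_L,\qquad
E\{I(J=j)/\phi\}\le A(b)\frac{q_1\cdots q_{j-1}}{c_ja^j}\quad(c_j>0). \tag{17}
$$

In the Poisson and geometric models, $\rho_j\sim ac_{j+1}/c_j$ by (7).

(a) The second bound in (17) is summable in $j$, by the ratio test or because it is eventually zero. Since $1/\phi$ is bounded on each set $\{J\le j\}$, it is uniformly integrable over the class. The first bound decays at least geometrically. Hence (5) holds with $L=N_0$. Theorem 2 and the first inequality in (15) complete this part.

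(b) Choose $t\in(a,b)$ and $\eta\in(0,1/2]$ with $(1+\eta)t/a<\liminf_j q_j/\rho_j$. Set

$$
q_j'=\min\{q_j/(1+\eta),\ tc_{j+1}/c_j\}.
$$

The second entry is the minimum for all large $j$. Hence $\epsilon_k\ge c_{k+1}t^k/C_1$ for all $k$, with a fixed constant $C_1$.

Apply Lemma 4 with $a'=(a+t)/2$ and $r=t$. Then $\mu_0\ge1/2$ for large $M$. Using $c_k/c_{k+1}\le k+1$, we get

$$
\Xi_1\le C_1t\,C_0^{2M}(a'/t)^L,\qquad
\Xi_2\le C_1(a'/t)^{2M}\sum_{k\ge1}(k+1)(t/b)^k.
$$

Given $\varepsilon>0$, choose first $M$ and then $L$, both independent of $\nu$, so that $\Xi_1+\Xi_2\le\varepsilon^2$. By (15), $\liminf\nu^{1/2}\mathcal E_\nu\ge1/(C\varepsilon)$. Let $\varepsilon\to0$.

(c) The upper bound is Theorem 1 with $L=K$, combined with (17). For the lower bound, the first inequality in (15) suffices if $q_1\cdots q_K=0$. Otherwise take $M=L=K+1$, $r=\infty$, $a'=(a+b)/2$, $\eta=1/2$ and $q_j'=2q_j/3$. Then $c_L=0$, $\mu_0=1$ and $\mu_1=\cdots=\mu_K=0$. Hence $\Xi_1=\Xi_2=0$, and (15) gives the result. ∎

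### S6 Proof of Theorem 4

Write $h=h_\nu$. If $L=\lceil xh\rceil$ for a fixed $x>0$, then

$$
L!=\nu^{x+o(1)},\qquad L^L=\nu^{x+o(1)},\qquad(\log\nu)^L=\nu^{x+o(1)},\qquad C^L=\nu^{o(1)}. \tag{18}
$$

**(a), upper bound.** Since $\kappa<2ea$, we can choose $x>1/2$ with $\kappa x<ea$. Let $L=\lceil xh\rceil$. Then $P(J>L)\le q^L=\nu^{-x+o(1)}=o(\nu^{-1/2})$. By (17) and $j!\le ej(j/e)^j$,

$$
E\{I(2\le J\le L)/\phi\}\le e^b\sum_{j=2}^L\frac{q^{j-1}j!}{a^j}
\le Cq\sum_{j=2}^Lj^3\Big(\frac{qL}{ea}\Big)^{j-2}=O(q),
$$

because $qL/(ea)\to\kappa x/(ea)<1$. On $\{J=1\}$, the variable $1/\phi$ is bounded. Thus (5) and the condition of Theorem 2(c) both hold.

**(a), lower bounds.** Put $\kappa'=\kappa/(1+\eta)$. In Lemma 5, take

$$
q_j'=\kappa'/h,\qquad r=ea',\qquad L=\lceil xh\rceil,\qquad M=\lceil yh\rceil,
$$

with $0<x<1/2$ and $y>0$. Then $\mu_0\to1$, and $\epsilon_{L-1}C_0^{-M}=\nu^{-x+o(1)}$ is of larger order than $\nu^{-1/2}$. Using $L!\ge(L/e)^L$ and the exponential series,

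$$
\Xi_1\le C_0^{2M}\Big(\frac{ea'}{\kappa'x}\Big)^L,\qquad
\Xi_2\le\exp\Big\{-2M+\frac{(ea')^2h}{\kappa'b}\Big\}.
$$

Both tend to zero if

$$
C_0^{2y}\Big(\frac{ea'}{\kappa'x}\Big)^x<1,\qquad (ea')^2<2y\kappa'b. \tag{19}
$$

In that case, (15) gives $\nu^{1/2}\mathcal E_\nu\to\infty$.

Suppose $\kappa>2ea$. Choose $\eta$ near zero, $a'$ near $a$ and $x$ near $1/2$, so that $ea'<\kappa'x$. Then choose $y$ small enough for the first condition in (19). None of these choices involves $b$. The second condition, and the requirement $a'\le(a+b)/2$, hold for all sufficiently large $b$.

For a given $b>a$, take instead $a'=(a+b)/2$, $\eta=1/2$, $x=1/4$ and $y=1$. Then (19) holds for all sufficiently large $\kappa$.

**(b), upper bounds.** By (17) and $j!\le L^j$ for $j\le L$,

$$
r_L\le q^L+C\Big[\frac{L}{q\nu}\max\{1,(qL/a)^L\}\Big]^{1/2}. \tag{20}
$$

For $0<\gamma<1$, take $L=\lceil h/(1+\gamma)\rceil$. By (18), both terms are $\nu^{-\gamma/(1+\gamma)+o(1)}$. For $\gamma\ge1$, we have $q=o(1/h)$, so part (a) applies. For fixed $q$, the choice $L=\lceil h/2\rceil$ gives $r_L\le q^{h/2}+\nu^{-1/4+o(1)}$. Theorem 1 transfers these bounds to $\widehat N$.

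**(b), lower bounds.** Take $M=L=\lceil xh\rceil$, $r=\infty$, $a'=(a+b)/2$, $\eta=1/2$ and $q_j'=2q/3$. Then $\Xi_2=0$. For $q=(\log\nu)^{-\gamma}$, (15) and (18) give

$$
\mathcal E_\nu\ge\nu^{o(1)}\min\{\nu^{-\gamma x},\ \nu^{(x-\gamma x-1)/2}\}.
$$

Choose $x=1/(1+\gamma)$, and combine the result with the first inequality in (15). For fixed $q$, choose $x=2$. Then $\nu\Xi_1\to0$, and (15) gives $\mathcal E_\nu\ge e^{-Ch}$.

**(c).** Use the same construction, with $\epsilon_{L-1}\Xi_1=(C_0^2a')^L/L!$ in place of $\Xi_1$. For $q=(\log\nu)^{-\gamma}$,

$$
\mathcal E_\nu^-\ge\nu^{o(1)}\min\{\nu^{-\gamma x},\ \nu^{(x-1)/2}\},
$$

and we choose $x=1/(1+2\gamma)$.

For $q=\nu^{-o(1)}$, keep $M=L$ fixed. The first entry of the minimum in (15) is then $\nu^{-o(1)}$, so

$$
\liminf\nu^{1/2}\mathcal E_\nu^-\ge C^{-1}\{L!/(C_0^2a')^L\}^{1/2}.
$$

Letting $L\to\infty$ completes the proof. ∎

### S7 Proof of Theorem 5

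**Lower bounds.** The laws in Lemma 5 satisfy (6) when $J$ is taken independent of the capture process given $Z$. Given all other variables, the capture times are then $D$ ordered uniform variables. They can be simulated without knowing the law. Hence Lemma 5 and its consequences remain valid.

**Estimation of $\beta$.** The probability that $J=j$, given $Z$ and the process, depends only on $Z,T_1,\dots,T_j$. Given these variables and $J=j$, the count $D-j$ is therefore Poisson with mean $\theta(1-T_j)$. The score defining $\check\beta$ is thus a sum of independent terms with mean zero and bounded variance.

The criterion is concave, and

$$
P(J=1,T_1\le1/2\mid Z)\ge(1-\bar q)(1-e^{-a/2}).
$$

With high probability, its negative Hessian has eigenvalues at least $N_0/C$ on a fixed ball about $\beta_0$. Hence $\check\beta-\beta_0=O_p(N_0^{-1/2})$.

**Moments of the weights.** Let $W=e^{\theta T_J}\theta^{-J}H^{(J)}(1-T_J)$ if $J\le L$, and $W=0$ otherwise, with $\theta$ evaluated at $\beta_0$. Fix $Z$, and put $F_j=\pi_1\cdots\pi_j\le q^j$ and $F_0=1$. On $\{J=j\}$, the first $j$ capture times have subdensity

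$$
\theta^je^{-\theta t_j}(F_{j-1}-F_j),\qquad0<t_1<\cdots<t_j<1.
$$

Therefore

$$
E(W\mid Z)=\sum_{j=1}^L\int(F_{j-1}-F_j)H^{(j)}(1-t_j)\,dt_1\cdots dt_j.
$$

Now $F_{j-1}$ does not involve $t_j$. With $t_0=0$, the conditions on $H$ give

$$
\int_{t_{j-1}}^1H^{(j)}(1-t_j)\,dt_j=H^{(j-1)}(1-t_{j-1}).
$$

The sum thus telescopes to $1-\int F_LH^{(L)}(1-t_L)\,dt_1\cdots dt_L$. We obtain

$$
|EW-1|\le q^L\int_0^1\frac{t^{L-1}}{(L-1)!}|H^{(L)}(1-t)|\,dt. \tag{21}
$$

The same subdensity gives

$$
EW^2\le e^b\sum_{j=1}^L\frac{q^{j-1}}{a^j}\int_0^1\frac{t^{j-1}}{(j-1)!}\{H^{(j)}(1-t)\}^2\,dt. \tag{22}
$$

Since $L\|\check\beta-\beta_0\|=o_p(1)$, replacing $\beta_0$ by $\check\beta$ changes each $W_i$ by at most $CD_i|W_i|\,\|\check\beta-\beta_0\|$, with high probability. The Cauchy–Schwarz and Chebyshev inequalities yield

$$
\check N_H/N_0-1=O_p\{|EW-1|+(EW^2/N_0)^{1/2}\}. \tag{23}
$$

**The choice $H_1$.** For $1\le j\le L$, we have $0\le H_1^{(j)}\le L^j$. Taylor's formula gives

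$$
\int_0^1\frac{t^{j-1}}{(j-1)!}H_1^{(j)}(1-t)\,dt=1.
$$

Thus $|EW-1|\le q^L$ and $EW^2\le e^bq^{-1}\sum_{j\le L}(qL/a)^j$. The error in (23) is then bounded as in (20). This gives the stated rates for $\gamma<1$ and for fixed $q$.

**The choice $H_2$.** The Gamma law has mean $1/2$, so $\int_0^1G\ge1/2$ and $|H_2^{(j)}|\le2|G^{(j-1)}|$. The term $j=1$ in (22) is at most $4e^b/a$.

The Gamma density, extended by zero, has square-integrable derivatives up to order $L-2$. For $0\le i\le L-2$, Plancherel's identity gives

$$
\int_{\mathbb R}\{G^{(i+1)}\}^2=\frac{(2L)^{2i+1}}{2\pi}\int_{\mathbb R}\frac{x^{2i}}{(1+x^2)^L}\,dx. \tag{24}
$$

Put $j=i+2$ and use $t^{j-1}/(j-1)!\le1/i!$. The remaining terms of (22) sum to at most

$$
\frac{4e^bqL}{\pi a^2}\int_{\mathbb R}\sum_{i=0}^{L-2}\frac{(4qL^2x^2/a)^i}{i!}\,\frac{dx}{(1+x^2)^L}.
$$

Since $4e<11$, the assumptions of part (a) imply $4qL^2/a\le(L-1)/e$ for large $\nu$. For $0\le i\le k$, we have $k!/(k-i)!\ge(k!)^{i/k}\ge(k/e)^i$. The inner sum is therefore at most

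$$
\sum_{i=0}^{L-1}\binom{L-1}{i}x^{2i}=(1+x^2)^{L-1}.
$$

It follows that $EW^2\le4e^b(1/a+qL/a^2)=O(1)$.

Finally, (24) with $i=L-2$ bounds the $L^2[0,1]$ norm of $H_2^{(L)}$ by $(2L)^{L-1}$. By (21) and (18),

$$
|EW-1|\le\frac{q^L(2L)^{L-1}}{(L-1)!}\le(2eq)^L\le\nu^{-1+o(1)}.
$$

Equation (23) now proves (a). It also covers the case $\gamma\ge1$ of (b), where $q=o(1/h_\nu)$. ∎

## References

1. Huggins, R.M.: On the statistical analysis of capture experiments. Biometrika 76, 133–140 (1989)
2. Alho, J.M.: Logistic regression in capture–recapture models. Biometrics 46, 623–635 (1990)
3. Xi, L., Watson, R., Wang, J.-P., Yip, P.S.F.: Estimation in capture–recapture models when covariates are subject to measurement errors and missing data. Can. J. Stat. 37, 645–658 (2009)
4. Lee, S.-M., Hwang, W.-H., de Dieu Tapsoba, J.: Estimation in closed capture–recapture models when covariates are missing at random. Biometrics 72, 1294–1304 (2016)
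5. Stoklosa, J., Lee, S.-M., Hwang, W.-H.: Closed population capture–recapture models with measurement error and missing observations in covariates. Stat. Sin. 29, 589–610 (2019)
6. Liu, Y., Liu, Y., Li, P., Zhu, L.: Maximum likelihood abundance estimation from capture–recapture data when covariates are missing at random. Biometrics 77, 1050–1060 (2021)
7. Dulce Rubio, M., Kennedy, E.H., Jewell, N.P.: Doubly robust machine learning for population size estimation with missing covariates: application to Gaza conflict mortality. arXiv:2602.09911 (2026)
8. Liu, Y., Zhu, L., Liu, G., Li, H.: Abundance estimation with a categorical covariate subject to missing in continuous-time capture–recapture studies. Commun. Stat. Theory Methods 49 (2020)
9. Liu, Y., Liu, Y., Li, P., Zhang, R.: Two-step semiparametric empirical likelihood inference from capture–recapture data with missing covariates. arXiv:2507.10404 (2025)
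10. Woodroofe, M.: Estimating a distribution function with truncated data. Ann. Stat. 13, 163–177 (1985)
11. He, S., Yang, G.L.: Estimation of the truncation probability in the random truncation model. Ann. Stat. 26, 1011–1027 (1998)
12. Alho, J.M.: Adjusting for nonresponse bias using logistic regression. Biometrika 77, 617–624 (1990)
13. Nichols, J.D., Kendall, W.L., Hines, J.E., Spendelow, J.A.: Estimation of sex-specific survival from capture–recapture data when sex is not always known. Ecology 85, 3192–3201 (2004)
14. Liu, Y., Li, P., Qin, J.: Maximum empirical likelihood estimation for abundance in a closed population from capture–recapture data. Biometrika 104, 527–543 (2017)
15. Liu, Y., Liu, Y., Li, P., Qin, J.: Full likelihood inference for abundance from continuous time capture–recapture data. J. R. Stat. Soc. B 80, 995–1014 (2018)
16. Ma, T., Verchand, K.A., Berrett, T.B., Wang, T., Samworth, R.J.: Estimation beyond missing (completely) at random. arXiv:2410.10704 (2024)
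17. Link, W.A.: Nonidentifiability of population size from capture–recapture data with heterogeneous detection probabilities. Biometrics 59, 1123–1130 (2003)
18. Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Stat. 47, 857–883 (2019)
19. Osipenko, K.Yu.: Best approximation of analytic functions from information about their values at a finite number of points. Math. Notes 19, 17–23 (1976)
20. Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. In: Proceedings of the Conference on Learning Theory (2017)
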